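# The Chvátal Rank of a Polytope Associated with a Constrained Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $I_1=\{1,\dots,n_1\}$ and $J_1=\{1,\dots,n_2\}$, and let $P=P^{n,r_1}_{n_1,n_2}$ be the set of solutions of

$$\sum_{i=1}^n x_{ij}=1,\qquad \sum_{j=1}^n x_{ij}=1,\qquad x_{ij}\ge 0\qquad (i,j=1,\dots,n),\tag{1}$$

$$\sum_{(i,j)\in I_1\times J_1}x_{ij}=r_1.\tag{2}$$

Three classes of facet-inducing inequalities are known for the integer hull $Q$ of $P$. We ask how many rounds of Chvátal–Gomory cuts lead from $P$ to $Q$.

The sets $I_1$ and $J_1$ cut the array into four blocks, whose sums are fixed by (1) and (2). We prove that the number of rounds is $\Theta(n^3)$ when all four sums are $\Omega(n)$. It is $\Theta(n^2)$ when $n_1$ is fixed and all four sums exceed an absolute constant. When the four sums are positive, one round suffices if one of $n_1,n-n_1,n_2,n-n_2$ equals 2, and $\Omega(n)$ rounds are needed otherwise. The lower bounds still hold after the three known classes are added to $P$.

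## CHAPTER 1. Introduction

System (1) defines the Birkhoff polytope, whose vertices are integral. The side constraint (2) destroys this property. Alfakih, Yi and Murty [1] showed that the assignment problem with an arbitrary 0-1 side equation, also known as bipartite exact matching, reduces polynomially to the case (2). They found two classes of facets of $Q=Q^{n,r_1}_{n_1,n_2}$. Wang [11] found a third class, gave a fractional point satisfying all three, and proposed using them in a branch-and-cut algorithm.

This raises the question of how far such cuts leave us from $Q$. A standard measure is the *Chvátal rank* $\operatorname{rk}P$, the number of rounds of Chvátal–Gomory cuts needed to reach the integer hull.

Let $I_2$ and $J_2$ be the complements of $I_1$ and $J_1$. The four blocks are

$$B_1=I_1\times J_1,\quad B_2=I_1\times J_2,\quad B_3=I_2\times J_2,\quad B_4=I_2\times J_1.$$

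Every $x\in P$ has sum $r_i$ on $B_i$, where $r_2=n_1-r_1$, $r_4=n_2-r_1$ and $r_1+r_2+r_3+r_4=n$. Define

$$\rho=\min_i r_i,\qquad m=\min\{n_1,\,n-n_1,\,n_2,\,n-n_2\}.$$

If $\rho=0$, then $P$ is a face of the Birkhoff polytope. We therefore assume $\rho\ge1$ throughout, so that $m\ge2$.

**THEOREM 1.0.1.** *There is an absolute constant $\delta>0$ such that the following hold whenever $\rho\ge1$.*

*(a) If $m=2$, then $\operatorname{rk}P\le1$.*

*(b) $\operatorname{rk}P=O\big(n^2\min\{n,\binom{n_1}{r_1}\}\big)$.*

*(c) If $\rho\ge35000$, then $\operatorname{rk}P\ge\delta\rho n^2$.*

*(d) If $m\ge3$ and $n\ge10^4$, then $\operatorname{rk}P\ge\delta n$.*

*The bounds (c) and (d) remain true if we first add to $P$ any inequalities valid for $Q$ whose coefficients are integers of absolute value at most $2^{\delta\rho n}$ and $2^{\delta n}$, respectively.*

Part (c) is the main result. Together with (b), it gives $\operatorname{rk}P=\Theta(n^3)$ for $\rho=\Omega(n)$. Thus a single 0-1 equation raises the rank of a totally unimodular system from zero to the $3/2$ power of its dimension. The three known classes have coefficients $0,\pm1$, so the last sentence of the theorem applies to them. We have not tried to optimize the constants.

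### 1.1. Related Results

Jia, Svensson and Yuan [7] proved that the exact bipartite matching polytope has exponential extension complexity. Nägele, Nöbel and Zenklusen [8] proved that its parity variant needs coefficients of size $\Omega(n)$. We know of no earlier lower bound on $\operatorname{rk}P$ that grows with $n$.

For polytopes in $[0,1]^d$, Eisenbrand and Schulz [6] bounded the rank by $O(d^2\log d)$. Del Pia [5] improved this to $O(d^2)$, which gives $O(n^4)$ for $P$. Rothvoß and Sanità [9] attained $\Omega(d^2)$ with a polytope built for the purpose, the convex hull of a semi-random knapsack polytope and one fractional point.

Our proof of (b) adapts the scaling method of [6]. The use of Diophantine approximation to improve that method was suggested in [9], and the removal of the logarithm is due to [5]. We include a proof because we need a version that exploits (1) and (2).

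The lower bounds follow a point along a line through successive closures, as in [3, 9]. Like [9], they use a random vector that is hard to approximate. Encoding linear equations with three overlapping transportation problems is in the spirit of De Loera and Onn [4]. The new ingredient is a way to encode $\Omega(\rho n)$ equations with only $n$ rows and $n$ columns, so that a single feasible assignment detects $\Omega(n)$ errors at once.

## CHAPTER 2. Preliminaries

### 2.1. The Chvátal Closure

We write $ax$ for the inner product, and $x(E)$ for the sum of $x$ over a set $E$ of cells. Let $R$ be a rational polytope with integer hull $R_I$. Its *closure* $R'$ is the set of points that satisfy $ax\le\lfloor\beta\rfloor$ whenever $a$ is integral and $ax\le\beta$ is valid for $R$. Put $R^{(0)}=R$ and $R^{(t+1)}=(R^{(t)})'$. The rank of $R$ is the least $t$ with $R^{(t)}=R_I$ [2].

The following facts can be found in [10].

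**THEOREM 2.1.1.** *The closure $R'$ is a rational polytope, and $F^{(t)}=F\cap R^{(t)}$ for every face $F$ of $R$.*

**THEOREM 2.1.2.** *If $A$ is an integer matrix, the cone $\{y:Ay\le0\}$ is generated by vectors whose entries are $0$, $\pm1$, or $\pm$ subdeterminants of $A$.*

### 2.2. Assignments and Patterns

We identify a set of cells with a bipartite graph on the rows and columns. A *line* is a row or a column.

**THEOREM 2.2.1** (Birkhoff, Egerváry). *Let $G$ be a bipartite graph with a perfect matching. The doubly stochastic matrices supported on $G$ form the convex hull of its perfect matchings. For any weights $a$, there are numbers $\pi(v)$ on the lines with $\pi(i)+\pi(j)\ge a_{ij}$ on $G$, whose sum is the maximum weight of a perfect matching. If $a$ is integral, $\pi$ can be chosen integral.*

A *pattern* is a set of cells in a square array that is divided into four blocks with prescribed sums $(r_1^0,r_2^0,r_3^0,r_4^0)$. Suppose $r_i^0\le r_i$ for all $i$. Adjoin $r_i-r_i^0$ cells to $B_i$, each in a new row and a new column of its own. The points of $P$ supported on the resulting cells form a face of $P$, the *face of the pattern*.

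The adjoined cells equal 1 throughout this face, and we suppress them. A point of the face lies in $Q$ only if it is a convex combination of integer points of the face.

Exchanging $I_1$ with $I_2$, or $J_1$ with $J_2$, only renames the blocks. We may therefore assume in Chapter 5 that $r_3$ is the largest block sum, so that $r_3\ge n/4$.

## CHAPTER 3. Upper Bounds on the Rank of $P^{n,r_1}_{n_1,n_2}$

### 3.1. The Case $m=2$

**Proof of Theorem 1.0.1(a):** By symmetry assume $n_1=2$ and $r_1=1$. Let $E$ consist of all cells outside $(\{1\}\times J_2)\cup(\{2\}\times J_1)$. For $x\in P$ put $\lambda=x(\{1\}\times J_1)$. The cells outside $E$ have total value $2(1-\lambda)$.

For a set $A$ of rows and a set $B$ of columns, put $k=|A|+|B|-n$. By (1), $x(A\times B)\ge k$. We claim that every $x\in P'$ satisfies

$$x(E\cap(A\times B))\ge k\lambda.\tag{3}$$

This is trivial for $k\le0$. For $k\ge2$, the left side is at least $k-2(1-\lambda)\ge k\lambda$. For $k=1$, consider the integral form $x(\{1\}\times J_2)+x(E\cap(A\times B))$. It is positive on $P$, because $x$ is supported on $E$ when its first term vanishes. Hence it is at least 1 on $P'$, which is (3).

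By (3) and the max-flow min-cut theorem, there is a matrix $y$ supported on $E$ with $0\le y\le x$ and all line sums $\lambda$. The matrix $x-y$ has line sums $1-\lambda$ and vanishes on $(\{1\}\times J_1)\cup(\{2\}\times J_2)$. Every assignment in the support of $y$, or in that of $x-y$, satisfies (2). Theorem 2.2.1 now gives $x\in Q$. ■

### 3.2. The General Case

Say that $c$ is *saturated* on $R$ if $\max_R cx=\max_{R_I}cx$. When $R_I=\emptyset$, this means $R=\emptyset$.

**LEMMA 3.2.1.** *Let $R$ be a rational polytope inside the Birkhoff polytope. Let $\lambda_1,\dots,\lambda_q$ be integral linear forms with values in $[0,1]$ on $R$. Suppose that fixing each of them to 0 or 1 always gives an integral or empty face. If $c$ is integral and $\|c\|_\infty\le4^{L-1}$ for a positive integer $L$, then $c$ is saturated on $R^{(t)}$ for*

$$t\ge20qn+2L+18n\min\{L,4n^2\}.$$

**Proof:** *Step 1: approximating $c$.* For $0\le j\le L$, choose $\mu_j\in[\frac23 4^{j-L},\frac43 4^{j-L}]$ and an integer matrix $a_j$ minimizing $\omega_j=\|a_j-\mu_jc\|_\infty$. Then $\omega_j\le\frac12$ and $a_0=0$, and we may take $a_L=c$.

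For an integer $p\ge1$, let $U_p=\{j:\omega_j\ge2^{-p}\}$. To each subset $A\subseteq U_p$ assign the point $\sum_{j\in A}4^{j-L}c$ modulo 1. Take two subsets, and let $j$ be the largest element of their symmetric difference. Their multipliers of $c$ differ by an amount in $[\frac23 4^{j-L},\frac43 4^{j-L}]$. So their points lie in different half-open boxes of side $2^{-p}$. Hence $|U_p|\le pn^2$, and

$$\sum_j\omega_j\le\sum_{p\ge1}2^{-p}|U_p|\le2n^2.$$

Also $\sum_j\omega_j\le L/2$. Put $\gamma_j=\lfloor2n(\omega_j+8\omega_{j-1})\rfloor+1$. Then

$$\gamma_j\le10n,\qquad \sum_{j=1}^L\gamma_j\le L+9n\min\{L,4n^2\}.$$

Each entry of $a_j-(\mu_j/\mu_{j-1})a_{j-1}$ has absolute value at most $\omega_j+8\omega_{j-1}$. The entries of a point of $R$ sum to $n$. So if $a_{j-1}$ is saturated on a nonempty subpolytope of $R$, then the maximum of $a_j$ on that subpolytope exceeds its integer maximum by at most $\gamma_j$.

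*Step 2: induction over faces.* Let $F$ be a face obtained by fixing all but $p$ of the forms. We show that $a_j$ is saturated on $F^{(t)}$ for

$$t\ge t(p,j):=20np+2(\gamma_1+\dots+\gamma_j).$$

This is clear for $p=0$. Otherwise, fixing one more form $\lambda$ gives faces $F_0$ and $F_1$.

If $F_I=\emptyset$, both faces are empty after $t(p-1,0)$ rounds. At that time $0<\lambda<1$ on what remains of $F$, so one more round leaves nothing.

Suppose $F_I\ne\emptyset$. The case $j=0$ is trivial, so let $j\ge1$ and $\beta=\max_{F_I}a_jx$. Since $t(p,j-1)\ge t(p-1,j)$, after $t(p,j-1)$ rounds we have $a_jx\le\beta+\gamma_j$ everywhere, and $a_jx\le\beta$ wherever $\lambda\in\{0,1\}$.

Now suppose $a_jx\le\beta+k$ is valid for an integer $k\ge1$. On the face where equality holds we have $0<\lambda<1$. By Theorem 2.1.1 this face disappears in one round, and a second round gives $a_jx\le\beta+k-1$. Hence $2\gamma_j$ further rounds saturate $a_j$. ■

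**THEOREM 3.2.2.** *Every rational polytope inside the Birkhoff polytope has rank $O(n^3)$. Moreover, $\operatorname{rk}P=O(\kappa n^2)$, where $\kappa=\binom{n_1}{r_1}$.*

**Proof:** By Theorem 2.1.2 and Hadamard's inequality, the integer hull is described by inequalities with integer coefficients of absolute value at most $(n+1)^{(n^2+1)/2}$. Lemma 3.2.1, with the $n^2$ coordinates as forms and $L=O(n^2\log n)$, gives the first claim.

For the second claim, use the $n_1\le\kappa$ forms $x(\{i\}\times J_1)$, $i\in I_1$. A nonempty face on which all of them are fixed is determined by the set $A\subseteq I_1$ of $r_1$ rows assigned to $J_1$. It is the perfect matching polytope of a bipartite graph $E_A$. So $cx\le\beta$ is valid for $Q$ exactly when there are vectors $\pi_A$ with

$$c_{ij}\le\pi_A(i)+\pi_A(j)\ \text{ on }E_A,\qquad \sum_v\pi_A(v)\le\beta\qquad\text{for all }A.$$

Consider a nonsingular square submatrix of this system. Each row has at most one nonzero entry in the columns of $c$. Eliminate these columns by pivoting. The remaining matrix has order at most $2\kappa n+1$. Its rows have Euclidean norm at most 2, except for at most $\kappa$ rows of norm at most $\sqrt{2n+1}$. Its determinant is therefore at most $2^{O(\kappa n)}$ in absolute value. By Theorem 2.1.2 we can apply Lemma 3.2.1 with $L=O(\kappa n)$. ■

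This proves Theorem 1.0.1(b).

## CHAPTER 4. Encoding a Linear System in the Array

### 4.1. A Criterion for Large Rank

**LEMMA 4.1.1** (cf. [3, 9]). *Let $x^*\in Q$, and let $u$ be a matrix with four nonzero entries, each $\pm1$. Let $\bar\varepsilon,\gamma>0$ and $H\ge1$ satisfy $\gamma\le\bar\varepsilon\sqrt H$. Suppose that*

*(i) $x^*+\varepsilon u\in P\setminus Q$ for $0<\varepsilon\le\bar\varepsilon$;*

*(ii) every integer matrix $a$ with $0<au\le H$ satisfies $\max_Q ax-ax^*\ge\min\{\bar\varepsilon\,au,\gamma\}$.*

*Let $R$ be obtained by adding to $P$ any inequalities valid for $Q$ with integer coefficients of absolute value at most $\sqrt H/4$. Then*

$$\operatorname{rk}R\ge\frac{\ln H}{2\ln(1+1/\gamma)}\ge\frac\gamma2\ln H.$$

**Proof:** By (ii), if $a$ is integral, $\gamma/H\le\varepsilon\le\bar\varepsilon$ and $\varepsilon\,au\le\gamma$, then

$$a(x^*+\varepsilon u)\le\max_Q ax.\tag{4}$$

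Put $\varepsilon_t=\gamma H^{-1/2}(1+1/\gamma)^{-t}$. We show that $x^*+\varepsilon_tu\in R^{(t)}$ as long as $\varepsilon_t\ge\gamma/H$. By (i), this proves the lemma.

For $t=0$ use (4), since the added inequalities have $au\le\sqrt H$. Next let $ax\le\beta$ be valid for $R^{(t)}$, with $a$ integral. If $\varepsilon_{t+1}au\le\gamma$, then (4) gives $a(x^*+\varepsilon_{t+1}u)\le\lfloor\beta\rfloor$. Otherwise

$$(\varepsilon_t-\varepsilon_{t+1})\,au=\varepsilon_{t+1}\,au/\gamma>1,$$

so $a(x^*+\varepsilon_{t+1}u)<\beta-1<\lfloor\beta\rfloor$. ■

### 4.2. The Linear System

Given $b\in\{0,1\}^T$, take variables $\xi_{t,0},\dots,\xi_{t,4}$ for $0\le t\le T$. For $1\le t\le T$ impose the four equations

$$\begin{aligned}
\xi_{t,1}-\xi_{t,0}&=\xi_{t-1,1}-\xi_{t-1,0}, &\qquad \xi_{t,2}-\xi_{t,0}&=\xi_{t-1,4}-\xi_{t-1,0},\\
\xi_{t,3}-\xi_{t,2}&=\xi_{t-1,4}-\xi_{t-1,0}, &\qquad \xi_{t,3}-\xi_{t,0}&=\xi_{t-1,2}-\xi_{t-1,b_t},
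\end{aligned}\tag{5}$$

where $\xi_{0,2}$ is read as $\xi_{0,0}$. Let $\operatorname{err}(\xi)$ be the sum of the absolute residuals of these equations, and let $h(\xi)=\xi_{0,1}-\xi_{0,0}$.

System (5) has a real solution $\xi^*$ with entries in $[-1,1]$ and $h(\xi^*)=\frac12$. To see this, put $y^*_0=y^*_{T+1}=0$ and $2y^*_t=y^*_{t-1}-b_t/2$ for $1\le t\le T$, and take

$$(\xi^*_{t,0},\dots,\xi^*_{t,4})=(0,\tfrac12,y^*_t,2y^*_t,y^*_{t+1}).$$

**LEMMA 4.2.1.** *For $T\ge40$ there is a choice of $b$ such that every integer vector $\xi$ with $|h(\xi)|\le2^{T/20}$ satisfies*

$$\operatorname{err}(\xi)\ge\min\{|h(\xi)|/2,\;T/200\}.$$

**Proof:** Suppose that $\xi$ violates the conclusion for some $b$. Put $h_t=\xi_{t,1}-\xi_{t,0}$ and $y_t=\xi_{t,2}-\xi_{t,0}$, so that $y_0=0$. By (5),

$$h_t=h_{t-1}+e_t,\qquad 2y_t=y_{t-1}-b_th_{t-1}+e'_t,$$

where $(e,e')\in\mathbb Z^{2T}$ has $\ell_1$-norm at most $\operatorname{err}(\xi)<\min\{|h_0|/2,T/200\}$. Since $y_T$ is an integer,

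$$\sum_{t=1}^T b_t2^{t-1}h_{t-1}\equiv\sum_{t=1}^T2^{t-1}e'_t\pmod{2^T}.\tag{6}$$

Now fix $h_0,e,e'$ subject to these bounds, and choose $b$ uniformly at random. The numbers $h_t$ are then fixed, have the sign of $h_0$, and satisfy $|h_0|/2<|h_t|<3|h_0|/2$.

Consider the numbers $2^{t-1}|h_{t-1}|$ for $t=3,6,9,\dots$ with $t\le T/2$. Each is more than twice the previous one, and their sum is less than $2^T$. So their subset sums are distinct modulo $2^T$. Hence (6) holds with probability at most $2^{-\lfloor T/6\rfloor}$.

There are at most $2^{1+T/20}$ choices of $h_0\ne0$. To count the pairs $(e,e')$, use

$$\sum_{v\in\mathbb Z^{2T}}z^{\|v\|_1}=\Big(\frac{1+z}{1-z}\Big)^{2T}$$

with $z=2^{-10}$. This shows that there are at most $2^{T/20}(1025/1023)^{2T}\le2^{0.06T}$ pairs. The probability that some choice satisfies (6) is thus at most $2^{2+0.11T-T/6}<1$. ■

### 4.3. Probes

Let $K,S$ be positive integers with $T=KS\ge40$, and fix $b$ as in Lemma 4.2.1. We fold system (5) back and forth, so that its $4KS$ equations use only $O(K+S)$ lines. Define

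$$\ell(t)=1+\operatorname{dist}(t,2K\mathbb Z)\in\{1,\dots,K+1\},\qquad s(t)=\lfloor t/K\rfloor.$$

The variables with first index $t$ have *level* $\ell(t)$ and *slot* $s(t)$. The four equations with index $t$ have level $\min\{\ell(t-1),\ell(t)\}$ and slot $s(t-1)$. For variables and for equations alike, the level and the slot together determine $t$.

An equation of level $g$ can be written as

$$\xi_\alpha+\xi_\beta=\xi_{\alpha'}+\xi_{\beta'}.\tag{7}$$

Here $\alpha,\alpha'$ have level $g$ and a common slot, and $\beta,\beta'$ have level $g+1$ and a common slot. These two slots exceed the slot of the equation by numbers $\tau_\alpha,\tau_\beta\in\{0,1\}$.

Put $D=600K$ and $N=S+2D$, and arrange *positions* $0,\dots,N-1$ on a circle. At each position place five *variable columns*. For each of the two parities, also place eight *equation rows* and four *link columns*. These 16 rows and 13 columns per position are the *core* lines. The *displacement* of a cell is

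$$d(i,j)=(\operatorname{pos}j-\operatorname{pos}i)\bmod N\in\{0,\dots,N-1\}.$$

We assign lines as follows.

- A variable $\xi_\alpha$ of level $\ell$ and slot $s$ receives a variable column $j_\alpha$ at position $s+20\ell$.
- An equation of level $g$ and slot $s$ receives two equation rows $i,i'$ at position $s$ and a link column $k$ at position $s+20g+10$. All three have the parity of $g$.

There are enough lines for distinct variables of the same level, and distinct equations of the same level, to receive distinct lines. Different levels may share lines. All the positions listed are less than $N$. Write $j_0,j_1$ for the columns of $\xi_{0,0},\xi_{0,1}$; they have the same position.

Equation (7) has six cells called *probes*. Each probe carries two *modes* from $\{1,\dots,K+2\}$. The three probes in row $i$ are listed below. Those in row $i'$ are defined in the same way with $\alpha',\beta'$.

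| Probe | Displacement | Modes |
|---|---|---|
| $(i,j_\alpha)$ | $20g+\tau_\alpha$ | $g,\ g+1$ |
| $(i,j_\beta)$ | $20g+20+\tau_\beta$ | $g+1,\ g+2$ |
| $(i,k)$ | $20g+10$ | $g,\ g+2$ |

A row serves levels of only one parity, so all probes in a row have different displacements. The $24T$ probes are therefore distinct cells.

**LEMMA 4.3.1.** *Let $a$ be integral on the probes. For each mode $f$, let $\pi_f$ be integral on the core lines, and put $\sigma_f(i,j)=\pi_f(i)+\pi_f(j)-a_{ij}$. Let*

$$h=(\pi_2-\pi_1)(j_1)-(\pi_2-\pi_1)(j_0).\tag{8}$$

*If $|h|\le2^{T/20}$, then the sum of $|\sigma_f(e)|$ over all probes $e$ and their modes $f$ is at least $\min\{|h|/2,T/200\}$.*

**Proof:** For a variable of level $\ell$, put $\xi_\alpha=(\pi_{\ell+1}-\pi_\ell)(j_\alpha)$. Then $h(\xi)=h$. For equation (7),

$$\begin{aligned}
&(\sigma_{g+1}-\sigma_g)(i,j_\alpha)+(\sigma_{g+2}-\sigma_{g+1})(i,j_\beta)-(\sigma_{g+2}-\sigma_g)(i,k)\\
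&\qquad=\xi_\alpha+\xi_\beta-(\pi_{g+2}-\pi_g)(k).
\end{aligned}$$

Subtract the same identity for row $i'$. This expresses the residual of (7) as a signed sum of the twelve values $\sigma_f(e)$ belonging to its probes. Lemma 4.2.1 now applies. ■

Next we turn the real solution $\xi^*$ into weights. For a variable of level $\ell$, set $\theta_\ell(j_\alpha)=\xi^*_\alpha$. For equation (7), set

$$\theta_g(i)=\tau_\alpha-\xi^*_\alpha,\qquad \theta_{g+1}(i)=\tau_\beta-\xi^*_\beta,\qquad \theta_g(k)=-\theta_g(i)-\theta_{g+1}(i),$$

and do the same for $i'$. Both rows give the same value of $\theta_g(k)$, because $\xi^*$ satisfies (7). The parity rule prevents any other conflict. Let all remaining values $\theta_\ell(v)$ be zero. Then $|\theta_\ell|$ is at most 1 on variable columns, 2 on equation rows and 4 on link columns.

For $1\le\ell\le K+1$ define

$$\psi_\ell(v)=\begin{cases}\theta_\ell(v)&\text{for a variable column},\\ 20\ell+\theta_\ell(v)&\text{for an equation row},\\ 20(-1)^{\ell-p}+\theta_\ell(v)&\text{for a link column of parity }p,\end{cases}$$

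and put

$$\Delta_\ell(i,j)=\psi_\ell(i)+\psi_\ell(j)-d(i,j),\qquad C_f=\sum_{\ell=1}^{f-1}\Delta_\ell,\qquad c=\min_{1\le f\le K+2}C_f.\tag{9}$$

The minimum is taken cell by cell.

**LEMMA 4.3.2.** *On every probe of mode $f$ we have $c=C_f$.*

**Proof:** On $(i,j_\alpha)$ we have $\Delta_g=0$, and $\Delta_\ell$ is within 4 of $20(\ell-g)$ for every $\ell$. So $C_f$ is least at $f=g$ and $f=g+1$. The probe $(i,j_\beta)$ is the same with $g+1$ in place of $g$.

On $(i,k)$ we have $\Delta_g+\Delta_{g+1}=0$, and $\Delta_\ell$ is within 6 of

$$20(\ell-g)-10+20(-1)^{\ell-g}.$$

Hence $\Delta_\ell<0$ for $\ell<g$, while $\Delta_g>0$ and $\Delta_\ell>0$ for $\ell\ge g+2$. So $C_f$ is least at $f=g$ and $f=g+2$. ■

## CHAPTER 5. Lower Bounds on the Rank of $P^{n,r_1}_{n_1,n_2}$

We now complete the probes to a pattern in two ways. In the first, an assignment can use many probes at once. The second uses one probe at a time, but needs only three rows in $I_1$.

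### 5.1. The Bound $\Omega(\rho n^2)$

Give each core row a twin *helper column* at the same position, and each core column a twin *helper row*. Every position now has 29 rows and 29 columns. Write $\bar v$ for the twin of $v$, and $v+p$ for the copy of a line $v$ that lies $p$ positions further round the circle. Set $\psi_\ell=100\ell$ on helper lines, so that (9) applies to all cells.

For each mode $f$, let $M_f$ be the following perfect matching. It matches each core row $i$ to the column $\bar i+(120f-60)$, and each core column $j$ to the row $\bar j-(100f-50)$. Write $M_f(v)$ for the partner of $v$.

Let $G_f$ consist of $M_f$ and the following pairs of cells:

- each probe $(i,j)$ of mode $f$, together with its *return cell* $(M_f(j),M_f(i))$;
- for $f=1,2$, the cells $(M_f(j_0),j_1)$ and $(M_f(j_1),j_0)$.

Each pair forms a 4-cycle with two cells of $M_f$. We call this cycle a *switch*.

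A probe of mode $f$ has displacement within 20 of $20f-10$. So its return cell has displacement within 20 of $200f-100$. Thus all cells of $G=\bigcup_fG_f$ have displacement at most $D$.

Put the rows at the last $D$ positions in $I_1$, and the columns at the first $D$ positions in $J_1$. The other rows and columns go to $I_2$ and $J_2$. Since $N\ge2D$, a cell $(i,j)$ of $G$ lies in $B_1$ exactly when $\operatorname{pos}j<\operatorname{pos}i$. Hence every perfect matching $M$ of $G$ satisfies

$$\sum_{e\in M}d(e)=N\,|M\cap B_1|.\tag{10}$$

In other words, the side constraint counts how often $M$ winds round the circle. This count is at most $W:=29D$.

**LEMMA 5.1.1.** *For each mode $f$ the following hold.*

*(a) All perfect matchings of $G_f$ have the same number $W_f$ of cells in $B_1$.*

*(b) They all maximize $c$ among the perfect matchings of $G$ with $W_f$ cells in $B_1$.*

*(c) Some doubly stochastic matrix $x^f$ supported on $G_f$ is at least $1/50$ on every cell of $G_f$.*

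**Proof:** (a) Let $\Pi(v)=\operatorname{pos}v$ on core lines. Extend $\Pi$ to the helper lines so that $d(i,j)=\Pi(j)-\Pi(i)$ on $M_f$. This equality also holds on probes, and hence on return cells. It holds on the extra cells for $f=1,2$, since $\operatorname{pos}j_0=\operatorname{pos}j_1$. So the left side of (10) is the same for all perfect matchings of $G_f$.

(b) We first check that $c=C_f$ on $G_f$. Lemma 4.3.2 covers the probes. On the other cells, $\Delta_\ell$ is

- within 2 of $120(\ell-f)+60$, for a core row and a helper column;
- within 24 of $100(\ell-f)+50$, for a helper row and a core column;
- within 20 of $200(\ell-f)+100$, for a return cell.

In each case $\Delta_\ell<0$ for $\ell<f$ and $\Delta_\ell>0$ for $\ell\ge f$, so $c=C_f$.

By (9) and (10), $C_f$ has the same value on all perfect matchings of $G$ with $W_f$ cells in $B_1$. Since $c\le C_f$ everywhere, (b) follows.

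(c) Probes of mode $f$ come from equations of levels $f-2,f-1,f$. An equation row or link column serves at most two such equations. A variable column meets probes of mode $f$ through at most two variables, each occurring in at most eight equations. So every core line meets at most 32 probes of mode $f$, and each cell of $M_f$ lies in at most 33 switches. To obtain $x^f$, start from $M_f$ and move weight $1/50$ round every switch. ■

To complete the pattern, we add a separate component called the *selector*. It has rows and columns numbered $0,\dots,2W$. Its cells are all $(i,i)$, all $(i,i+1)$, and $(2w,0)$ for $0\le w\le W$. Odd rows and columns go to $I_1$ and $J_1$, and even ones to $I_2$ and $J_2$.

The perfect matchings of the selector are $Y_0,\dots,Y_W$. Here $Y_w$ follows the cycle $0\to1\to\dots\to2w\to0$ and is diagonal elsewhere. It has $W-w$ cells in $B_1$.

Prescribe the sum $W$ on $B_1$. The block sums of the pattern are then

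$$(r_1^0,r_2^0,r_3^0,r_4^0)=(W,\;W,\;29S+W+1,\;W).\tag{11}$$

Its integer points are the pairs $(M,Y_w)$, where $M$ is a perfect matching of $G$ with $w$ cells in $B_1$.

**Proof of Theorem 1.0.1(c):** Take $K=\lfloor\rho/35000\rfloor$ and $S=\lfloor n/300\rfloor$. Since $n\ge4\rho$, we have $T\ge466$. Also $W=17400K\le\rho/2$ and $29S+1\le n/8\le r_3/2$. By (11), the pattern defines a face of $P$.

Let $x^*$ be the average of the $K+2$ points $(x^f,Y_{W_f})$. By Lemma 5.1.1, $x^*$ lies in $Q$ and is at least $1/(150K)$ on every cell of $G$.

Put $i_1=M_1(j_0)$ and $i_2=M_2(j_0)$. Let $u$ equal $+1$ on $(i_2,j_1)$ and $(i_1,j_0)$, equal $-1$ on $(i_2,j_0)$ and $(i_1,j_1)$, and vanish elsewhere. We apply Lemma 4.1.1 with

$$\bar\varepsilon=\frac1{600K},\qquad \gamma=\frac S{30000},\qquad H=2^{T/20-1}.$$

Here $\gamma/\bar\varepsilon=T/50\le\sqrt H$, as required.

*Condition (i).* The matrix $u$ has zero line sums. It also has zero sum on $B_1$, because $j_0$ and $j_1$ have the same position. So $x^*+\varepsilon u$ lies in the face for $0<\varepsilon\le\bar\varepsilon$.

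Extend $c$ to the selector as follows. Let $-c_{2w,0}$ be the maximum $c$-weight of a perfect matching of $G$ with $w$ cells in $B_1$, whenever such a matching exists. Give all remaining cells of the selector, and the adjoined cells, weight zero.

Then $cx\le0$ for every integer point of the face, and $cx^*=0$ by Lemma 5.1.1(b). Since $c=C_1=0$ on $G_1$ and $c=C_2=\Delta_1$ on $G_2$,

$$cu=\psi_1(j_1)-\psi_1(j_0)=\tfrac12.$$

Hence $x^*+\varepsilon u\notin Q$.

*Condition (ii).* Let $a$ be integral with $0<au\le H$. For each $f$, apply Theorem 2.2.1 to $G_f$ and $a$, obtaining an integer vector $\pi_f$. The slacks $\sigma_f(i,j)=\pi_f(i)+\pi_f(j)-a_{ij}$ are nonnegative on $G_f$. Put

$$Z=\sum_f\sum_{e\in G_f}\sigma_f(e).$$

A perfect matching of $G_f$ of maximum $a$-weight, together with $Y_{W_f}$, is a point of $Q$. Its weight exceeds that of $(x^f,Y_{W_f})$ by $\sum_{e\in G_f}x^f_e\sigma_f(e)$. Averaging over $f$ gives

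$$\max_Q ax-ax^*\ge\frac Z{150K}.\tag{12}$$

Let $h$ be as in (8). The difference $au-h$ is a signed sum of four of the slacks in $Z$, so $|au-h|\le Z$. If $Z<au/4$, then $2Z<h\le2^{T/20}$, and Lemma 4.3.1 gives $Z\ge T/200$. In every case, therefore,

$$Z\ge\min\{au/4,\;T/200\}.$$

Together with (12), this is condition (ii).

Lemma 4.1.1 now gives rank at least $\frac\gamma2\ln H=\Omega(KS^2)=\Omega(\rho n^2)$. It allows added inequalities with coefficients up to $\sqrt H/4=2^{\Omega(\rho n)}$. ■

### 5.2. The Bound $\Omega(n)$ for $m\ge3$

**Proof of Theorem 1.0.1(d):** Use the probes of Section 4.3 with $K=1$ and $S=T=\lfloor n/100\rfloor$. There are three modes. Call the core lines that meet a probe *nodes*. Their number $V$ is at most $17T+5$.

Form a new array with one row and one column for each node. Add rows $p_1,p_2,p_3$ and columns $q_1,q_2,q_3$. Allow the following cells:

- $(v,v)$ for every node $v$, and $(i,j)$ for every probe $(i,j)$;
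- $(p_f,i)$ for every $f$ and every node $i$ that was a core row;
- $(j,q_f)$ for every $f$ and every node $j$ that was a core column.

Rows and columns belong to $I_2$ and $J_2$ unless stated otherwise. There are two cases.

**Case 1:** $r_1\ge2$. Put each $p_f$ in $I_1$ and each $q_f$ in $J_1$, and allow the cells $(p_f,q_f)$. Prescribe the block sums $(2,1,V-1,1)$.

**Case 2:** $r_1=1$. Then $r_2,r_4\ge2$, since $m\ge3$. For each $f$, add a row $p'_f\in I_1$ and a column $q'_f\in J_1$. Allow the cells $(p_f,q'_f)$, $(p'_f,q'_f)$ and $(p'_f,q_f)$. Prescribe the block sums $(1,2,V+1,2)$.

Since $V+1\le n/4\le r_3$, the pattern defines a face of $P$ in both cases. The side constraint forces $p_f$ and $q_f$ to be matched to nodes for exactly one $f$. So the integer points of the face are the assignments $z^{f,e}$, where $f\in\{1,2,3\}$ and $e=(i,j)$ is any probe. The assignment $z^{f,e}$ uses $(p_f,i)$, $(i,j)$, $(j,q_f)$ and the diagonal cells of all other nodes.

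Let $x^*$ be the average of the $48T$ points $z^{f,e}$ for which $f$ is a mode of $e$. Let $u$ equal $+1$ on $(j_1,q_1)$ and $(j_0,q_2)$, equal $-1$ on $(j_1,q_2)$ and $(j_0,q_1)$, and vanish elsewhere. We apply Lemma 4.1.1 with

$$\bar\varepsilon=\frac1{96T},\qquad\gamma=\frac1{9600},\qquad H=2^{T/20}.$$

Here $\gamma/\bar\varepsilon=T/100\le\sqrt H$.

*Condition (i).* Both $j_0$ and $j_1$ meet probes of modes 1 and 2. So $x^*\ge1/(48T)$ on the support of $u$, and $x^*+\varepsilon u$ lies in the face for $0<\varepsilon\le\bar\varepsilon$.

On probes, $d(i,j)=\operatorname{pos}j-\operatorname{pos}i$. Hence $C_f(i,j)=\phi_f(i)+\phi_f(j)$, where

$$\phi_f(i)=\sum_{\ell<f}(\psi_\ell(i)+\operatorname{pos}i),\qquad \phi_f(j)=\sum_{\ell<f}(\psi_\ell(j)-\operatorname{pos}j).$$

Keep the weights $c$ on the probes. Give $(p_f,i)$ weight $-\phi_f(i)$, give $(j,q_f)$ weight $-\phi_f(j)$, and give the other cells weight zero. Then $cz^{f,e}=c_e-C_f(e)\le0$. Moreover, $cx^*=0$ by Lemma 4.3.2, and $cu=\frac12$. So $x^*+\varepsilon u\notin Q$.

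*Condition (ii).* For integral $a$, we can write

$$\max_Q ax-az^{f,(i,j)}=\pi_f(i)+\pi_f(j)-a_{ij}\ge0,$$

where $\pi_f(j)=a_{jj}-a_{jq_f}$ and the integer $\pi_f(i)$ depends only on $f$ and $i$. The number $h$ in (8) equals $au$. For $0<au\le H$, Lemma 4.3.1 gives

$$\max_Q ax-ax^*\ge\frac{\min\{au/2,\;T/200\}}{48T}=\min\{\bar\varepsilon\,au,\gamma\}.$$

Lemma 4.1.1 now gives rank $\Omega(T)=\Omega(n)$. Since $T\ge100$, it allows added inequalities with coefficients up to $2^{\Omega(n)}$. ■

## CHAPTER 6. Conclusion

Among assignment problems of order $n$ with one 0-1 side equation, the largest Chvátal rank is $\Theta(n^3)$. The polytope $P^{n,r_1}_{n_1,n_2}$ attains this order whenever its four block sums are $\Omega(n)$. By Theorem 3.2.2, no collection of further rational side constraints can produce a larger order.

For positive block sums and $m\ge3$, the rank grows with $n$ even after all valid inequalities with coefficients $0,\pm1$ are added. Further classes with such coefficients therefore cannot bring the relaxation within a bounded number of rounds of $Q$.

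Large rank does not require a hard optimization problem. When $n_1$ is fixed, optimizing over $Q$ takes only $\binom{n_1}{r_1}$ ordinary assignment problems. Yet the rank is $\Theta(n^2)$ if also $\rho\ge35000$.

Our bounds do not match in every range. In particular, the exact order remains open for $m=3$, where it lies between $n$ and $n^2$, and for $\rho\to\infty$ with $\rho=o(n)$.
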